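# Convex Relaxations Attain the Low-Degree Limits of Signal Strength Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low-degree polynomials are the standard tool for predicting which statistical rates can be reached efficiently. Convex relaxations that meet these predictions have been designed one problem at a time. In this paper, we show that such relaxations exist for every structure generated by a symmetry. We treat two problems: estimating the strength of an arbitrary pattern moved by an unknown group element, and estimating the edge probability of an arbitrary planted graph. Suppose first that the copies of the pattern have nonnegative inner products, as they do for all nonnegative or positive semidefinite patterns. We construct a matrix of order at most $N^{k/2}$, linear in the $N$ observations, whose top eigenvalue attains the degree-$k$ limit up to one logarithmic factor, for every $k$ and all sub-Gaussian noise. For arbitrary patterns in Gaussian noise, the calibrated value of a semidefinite program of size $O(N^{k/2+1})$, in which the data enter linearly, attains the limit up to a factor $N^{o(1)}$ whenever $k=o(\log N/\log\log N)$. For planted graphs, linear programs suffice. Existing general comparisons turn relaxations into polynomials. Ours go in the opposite direction.

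## 1 Introduction

Many high dimensional estimators search over a combinatorial family of structures, and convex relaxation is the usual way to avoid the search. Wang, Gu and Liu (2015) asked what this costs statistically. They studied the mean of a sparse principal submatrix and the edge probability of a planted dense subgraph. In a sparse regime, they showed that fixed levels of the sum-of-squares (SoS) hierarchy miss the minimax rate by a polynomial factor. They also showed that the largest entry of the matrix, which is the value of a linear program, nearly matches their lower bound. This suggests a general question: for an arbitrary structure, what rate can a convex program of a given size attain, and which program attains it?

In this paper, we compare convex programs with polynomials for every symmetric structure. We observe $X=\beta^*y+W\in\mathbb R^N$, where $y$ is an unknown point on the orbit of a known unit vector, and we estimate $\beta^*$. Let $Z$ be the inner product of two independent uniform points of the orbit, and put

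$$
\rho_k=\min_{1\le j\le k}\sqrt{j\big/(\mathbb EZ^j)^{1/j}}. \tag{1.1}
$$

A standard calculation shows that no polynomial of degree $k$ separates $\beta^*=0$ from $\beta^*=\rho_k/4$ in Gaussian noise. We prove that convex programs reach this barrier. If $Z\ge0$, we construct a linear map $M$ into symmetric matrices of order at most $N^{k/2}$ such that

$$
\mathbb E\big|\lambda_{\max}[M(X)]-\beta^*\big|\le C\rho_k\log(2\rho_k). \tag{1.2}
$$

This holds for all $k$, so it covers the whole tradeoff from linear time to exhaustive search. Without a sign condition (1.2) is false. For arbitrary orbits and Gaussian noise, we instead find a semidefinite program of size $O(N^{k/2+1})$ whose value is a convex function of $X$. After calibration it gives

$$
\mathbb E\big|\widehat\beta-\beta^*\big|\le\rho_k\cdot N^{o(1)},\qquad k=o(\log N/\log\log N). \tag{1.3}
$$

Hence, on every orbit, semidefinite programs of polynomial size attain every exponent that polynomials of constant degree can attain. The point of both results is that the data enter the program linearly. A program whose coefficients may be polynomials in the data can evaluate any polynomial trivially.

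Our work belongs to the line of research that compares models of efficient inference. SoS lower bounds much stronger than those of Wang et al. (2015) are now known (Deshpande and Montanari, 2015; Barak et al., 2019; Jones et al., 2023). They led to the low-degree method (Hopkins, 2018; Kunisky et al., 2019), whose predictions are usually accurate, though not always (Mao, 2026). Hopkins et al. (2017) convert SoS algorithms for robust planted problems into spectral methods with polynomial entries, and Kunisky et al. (2019) convert spectral methods into polynomials. In the reverse direction, matching algorithms are known for particular priors. Examples are the Kikuchi matrices for tensor PCA and $k$XOR (Wein et al., 2019; Schmidhuber and Hastings, 2026) and limited exhaustive search for sparse PCA (Ding et al., 2019). Our construction for (1.2) can be viewed as a Kikuchi hierarchy for an arbitrary structure. The programs of Banks et al. (2021) and Ivkov and Schramm (2024) simulate certain polynomial algorithms, but their constraints depend nonlinearly on the data. For general planted graphs, Yu et al. (2024) identify the best tests of constant degree in the dense case, while Elimelech and Huleihel (2025) and Choi et al. (2026) determine detection thresholds in broad regimes. We are not aware of an earlier conversion of low-degree polynomials into convex programs that applies to general structures.

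Several ingredients have antecedents. Compressing a multiplication operator to a space of polynomials is the idea behind the hierarchy of Lasserre (2011). Lemma 5.1 is a matrix version of the dyadic argument of Bilu and Linial (2006), and Lemma 5.3 imitates the passage from a graph to an almost regular subgraph.

The models are defined in §2 and the convex programs in §3. We state the results in §4, prove them in §5, and list what remains open in §6.

## 2 Statistical Model

We describe the two models together with their benchmark rates. Throughout, $N\ge3$, $G$ is a standard Gaussian vector, and $c,C$ are positive absolute constants that may change between occurrences.

### 2.1 Structured Signal Estimation

Let $\Gamma$ be a closed subgroup of the orthogonal group of $\mathbb R^N$. Let $y_0$ be a unit vector, called the pattern, and let $\mathcal Y=\Gamma y_0$. We observe

$$
X=\beta^*y+W,\qquad \beta^*\ge0,\quad y\in\mathcal Y.
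$$

Let $\mathcal P$ be the family of all such laws with $\mathbb E e^{\langle x,W\rangle}\le e^{\|x\|^2/2}$ for all $x$. The noise coordinates may be dependent and may have unknown variances. Let $\mathcal G\subseteq\mathcal P$ be the subfamily with $W=G$. The risk of $\widehat\beta$ over a family is the supremum of $\mathbb E|\widehat\beta-\beta^*|$.

For independent Haar distributed $g,g'\in\Gamma$, define

$$
y_g=gy_0,\qquad Z=\langle y_g,y_{g'}\rangle,\qquad z_j=(\mathbb EZ^j)^{1/j}.
$$

Note that $\mathbb EZ^j=\|\mathbb Ey_g^{\otimes j}\|^2\ge0$ and $\mathbb EZ^2\ge1/N$. We define $\rho_k$ by (1.1), allowing $k=\infty$.

We call $\mathcal Y$ *aligned* if all inner products between its points are nonnegative. In this case $1/N\le z_1\le z_2\le\cdots\le1$, so $1\le\rho_k\le\sqrt N$. The following orbits are aligned:

- a nonnegative pattern under any group of permutations, including the principal submatrix of Wang et al. (2015);
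- a positive semidefinite matrix under conjugation by any closed group of orthogonal matrices, as in sparse or otherwise structured PCA;
- the even tensor powers of the points of any orbit.

### 2.2 Stochastic Block Model

Fix a graph on $d$ nodes with at least one edge, and let $N=\binom d2$. Let $\mathcal S^*$ be its edge set after an unknown relabeling of the nodes. We observe independent edge indicators $X_e$, with mean $\beta^*$ for $e\in\mathcal S^*$ and known mean $\widetilde\beta\le\beta^*$ otherwise. Planting a clique gives the block model of Wang et al. (2015).

Let $\mathcal S,\mathcal S'$ be independent uniformly relabeled copies, and define

$$
o_j=\big(\mathbb E|\mathcal S\cap\mathcal S'|^j\big)^{1/j},\qquad \tau_k=\min_{1\le j\le k}j/o_j .
$$

## 3 Convex Relaxation Hierarchy

**Notation:** For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathbb 1(A>t)$ for a spectral projection. A *pencil* of order $r$ is a linear map $M(x)=\sum_ex_eM_e$ into symmetric $r\times r$ matrices. Its *variance* is $V=\sum_eM_e^2$ and its *density* is $\operatorname{tr}V/r$. To *compress* a pencil by an orthogonal projection $P$ is to replace each $M_e$ by $PM_eP$, acting on the range of $P$.

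The *eigenvalue estimator* of a pencil is

$$
\widehat\beta=\lambda_{\max}[M(X)]=\max\big\{\operatorname{tr}[M(X)\Pi]:\ \Pi\succeq0,\ \operatorname{tr}\Pi=1\big\}. \tag{3.1}
$$

A diagonal pencil gives a linear program. If $\lambda_{\max}[M(y)]=1$ on $\mathcal Y$, then (3.1) relaxes a weighted scan $\max_y\langle t_y,X\rangle$ with $\langle t_y,y\rangle=1$. The programs of Wang et al. (2015) relax the plain scan, where $t_y=y$. We choose the weights together with the relaxation.

For aligned $\mathcal Y$ and odd $k$, the pencil of level $k$ is built in four steps.

1. Put $v_g=y_g^{\otimes(k-1)/2}$ and $A=\mathbb Ev_gv_g^\top$. On the range of $A$, set
$$M(x)=A^{-1/2}\,\mathbb E\big[\langle x,y_g\rangle v_gv_g^\top\big]A^{-1/2}.$$
2. Compress by the nonzero projection $\mathbb 1(A>t)$, with $t\ge z_k^k/4$, that gives the largest density.
3. Let $\delta$ and $V$ be the current density and variance, and let $Q=\mathbb 1(V>4\delta)$. If $Q\neq0$ and compressing by $Q$ increases the density, do so and repeat this step. Otherwise compress by $I-Q$.
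4. Divide by $\lambda_{\max}[M(y_0)]$.

The pencil of Step 1 can have a variance far larger than its density. Steps 2 and 3 remove this imbalance. Given the moments of $y_g$ up to order $k$, the construction takes $N^{O(k)}$ arithmetic operations and eigendecompositions. For a matrix pattern under node permutations, the moments themselves take $N^{O(k)}$ operations.

For general $\mathcal Y$ we use a lifted program. Let $H_i$ be pencils whose argument is a symmetric $N\times N$ matrix, and let $\lambda_i\ge0$ be weights. Define

$$
\mathcal C=\Big\{x:\ \sum_i\lambda_i\|H_i(S-I)\|\le4\ \text{ for some } S\succeq xx^\top\Big\},\qquad \Delta(X)=\inf_{x\in\mathcal C}\|X-x\|. \tag{3.2}
$$

By Schur complements, $\Delta(X)$ is the value of a semidefinite program in which $X$ appears only as the constant term of one constraint. Its *size* is the total order of its matrix inequalities. Let $\psi(\beta)=\mathbb E\Delta(\beta y_0+G)$. For a cutoff $\beta_0>0$, the *calibrated estimator* is

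$$
\widehat\beta=\min\{\beta\ge\beta_0:\ \psi(\beta)\ge\Delta(X)\}. \tag{3.3}
$$

## 4 Main Result

For each model we first record the lower bound and then show that convex programs attain it.

### 4.1 Structured Signal Estimation

The first proposition explains the role of $\rho_k$. It follows from known arguments (Kunisky et al., 2019).

**Proposition 4.1.** The following hold over $\mathcal G$, for every orbit.

(i) Every estimator has risk at least $c\rho_\infty$.

(ii) Every polynomial of degree at most $k$ has worst-case root mean squared error at least $c\rho_k$. Moreover, for uniform $y$, its means at $\beta^*=0$ and $\beta^*=\rho_k/4$ differ by at most half its standard deviation at $\beta^*=0$.

(iii) Let $q\ge\log(2r)$ be even. Every eigenvalue estimator of order $r$ has worst-case $L^{2q}$ error at least $c\rho_q$, and risk at least $c\rho_q/\sqrt q$.

*Proof.* Given in §5.1. □

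Our first main theorem matches these bounds at every degree.

**Theorem 4.2.** Let $\mathcal Y$ be aligned and let $k$ be odd. The pencil of level $k$ has order at most $r=\min\{N^{(k-1)/2},4z_k^{-k}\}$. Its eigenvalue estimator satisfies

$$
\sup_{\mathcal P}\mathbb E|\widehat\beta-\beta^*|\le C\sqrt{\frac{\log(2r)\cdot\min\{\log(2r),\log(2/z_k)\}}{z_k}}\le C\sqrt{\frac{k}{z_k}}\,\log\frac2{z_k}. \tag{4.1}
$$

Consequently, for every $k\geq1$, some eigenvalue estimator of order at most $N^{k/2}$ has risk at most $C\rho_k\log(2\rho_k)$ over $\mathcal P$.

*Proof.* Given in §5.1. □

The lower bounds assume Gaussian noise of known variance, whereas (4.1) holds over all of $\mathcal P$. Thus dependence and unknown variances cost at most a logarithm at each level of the hierarchy.

As an example, take an $s\times s$ principal submatrix of a symmetric $d\times d$ matrix, and measure the error on the scale of one entry.

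- At level one, (4.1) gives $Cd/s^2$, the rate of the global average.
- For $2\le\ell\le s$, two random supports share at least $\ell$ indices with probability at least $(s/ed)^\ell$. So at level $k\approx\ell\log(ed/s)$ we have $z_k\ge c\ell^2/s^2$, and the error is at most $C\log(2s/\ell)\sqrt{\log(ed/s)/\ell}$.
- At $\ell=s$ this is the rate of the scan estimator, with no logarithmic loss.

For tensor PCA of fixed even order $p$ with a spike in $\{\pm n^{-1/2}\}^n$, we have $z_k\asymp(k/n)^{p/2}$ for $k\le n$. Up to logarithms, (4.1) gives the Kikuchi tradeoff $n^{p/4}k^{(2-p)/4}$.

For detection, symmetry is not needed. Given a prior $\pi$, define $\rho_k(\pi)$ by (1.1) with two independent draws from $\pi$.

**Corollary 4.3.** Let $\mathcal Y$ be any compact set of unit vectors with nonnegative inner products. Let $\rho$ be the supremum of $\rho_k(\pi)$ over finitely supported priors on $\mathcal Y$. There is a pencil of order $N^{O(k)}$ such that $\lambda_{\max}[M(y)]\ge1$ for all $y\in\mathcal Y$, and $\mathbb E\|M(W)\|\le C\rho\log N$ for every noise vector as in §2.1.

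*Proof.* Given in §5.1. □

Eigenvalue estimators are convex and positively homogeneous. For such estimators, neither the sign condition nor a logarithmic loss can be avoided.

**Proposition 4.4.** Consider convex, positively homogeneous estimators and their risk over $\mathcal G$.

(i) If $\mathcal Y$ is the unit sphere, the risk is at least $c\sqrt N$, while $\rho_2\asymp N^{1/4}$.

(ii) Let $\mathcal Y$ consist of the normalized indicators of sets of size $s=\lfloor\sqrt{N/\log N}\rfloor$, with $N$ large. The risk is at least $c\sqrt{s\log N}$, while $\rho_k\le C\sqrt{s\log\log N}$ for $k\ge\log\log N$.

*Proof.* Given in §5.1. □

The second main theorem removes the sign condition by giving up homogeneity.

**Theorem 4.5.** Let $\mathcal Y$ be any orbit, let $k\ge2$ be even, and put $L=k\log N$. There is a program (3.2) of size at most $3N^{k/2+1}$ and a cutoff $\beta_0$ such that the estimator (3.3) satisfies

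$$
\sup_{\mathcal G}\mathbb E|\widehat\beta-\beta^*|\le\rho_k\exp\big(C\sqrt{L\log L}\big).
$$

*Proof.* Given in §5.1. □

The last factor is $N^{o(1)}$ when $k=o(\log N/\log\log N)$, which gives (1.3). Unlike Theorem 4.2, this is an existence result, since its proof uses a separation argument.

### 4.2 Stochastic Block Model

For planted graphs the benchmark is $\sqrt{\widetilde\beta\tau_k}$.

**Proposition 4.6.** Suppose $\tau_k\le\widetilde\beta\le1/2$, and let $\beta^*$ range over $[\widetilde\beta,2\widetilde\beta]$. Every polynomial of degree at most $k$ has worst-case root mean squared error at least $c\sqrt{\widetilde\beta\tau_k}$. For $k=\infty$, the same bound holds for the risk of every estimator.

*Proof.* Given in §5.2. □

**Theorem 4.7.** For every planted graph and every $k\geq 1$, there is a set $\mathcal T$ of at most $N^{k-1}$ vectors such that $\widehat\beta=\widetilde\beta+\max_{t\in\mathcal T}\langle t,X-\widetilde\beta\mathbf 1\rangle$ satisfies

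$$
\mathbb E|\widehat\beta-\beta^*|\le C\big(\sqrt{\beta^*\tau_k\log N}+\tau_k\log N\big)
$$

for all $\mathcal S^*$ and all $0\le\widetilde\beta\le\beta^*\le1$.

*Proof.* Given in §5.2. □

When $\tau_k\log N\le\widetilde\beta\le 1/2$, the two bounds agree within $\sqrt{\log N}$. The near optimality of a linear program, observed by Wang et al. (2015) in their setting, thus has a counterpart for every planted graph and every degree.

## 5 Proof of Main Results

We use two published tools. The first concerns Gaussian series (Tropp, 2015, Theorem 4.1.1). For $p\times q$ matrices $K_e$, let $\sigma^2=\max\{\|\sum K_eK_e^\top\|,\|\sum K_e^\top K_e\|\}$. Then

$$
\mathbb E\Big\|\sum_eG_eK_e\Big\|\le\sigma\sqrt{2\log(p+q)},\qquad \mathbb P\Big(\Big\|\sum_eG_eK_e\Big\|\ge t\Big)\le(p+q)e^{-t^2/2\sigma^2}. \tag{5.1}
$$

The second is Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3). For every pencil and every $W$ as in §2.1, it gives

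$$
\mathbb E\|M(W)\|\le C\,\mathbb E\|M(G)\|. \tag{5.2}
$$

### 5.1 Proof for Structured Signal Estimation

*Proof of Proposition 4.1.* Let $\beta=\rho_k/4$, and let $\mathbb E_\beta$ denote expectation under $X=\beta y_g+G$. Project the likelihood ratio onto Hermite degrees $1,\dots,k$. The squared norm of this projection is (Kunisky et al., 2019)

$$
\sum_{j=1}^k\frac{\beta^{2j}\,\mathbb EZ^j}{j!}\le\sum_{j\ge1}\frac{(j/16)^j}{j!}\le\sum_{j\ge1}(e/16)^j\le\frac14. \tag{5.3}
$$

So $|\mathbb E_\beta f-\mathbb E_0f|\le\frac12\sqrt{\operatorname{Var}_0f}$ when $\deg f\le k$. If $f$ has root mean squared error at most $\epsilon$, this forces $\beta\le5\epsilon/2$, proving (ii). For $k=\infty$, (5.3) bounds the total variation distance by $1/4$, and the two-point method gives (i).

For (iii), finite risk forces $\lambda_{\max}[M(y)]=1$ on $\mathcal Y$, as we see by letting $\beta^*\to\infty$. The polynomial $f(x)=\operatorname{tr}M(x)^q$ is convex. With $\beta=\rho_q/4$, Jensen's inequality and (5.3) give

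$$
\beta^q\le\mathbb E_\beta f\le2(\mathbb E_0f^2)^{1/2}\le2r\big(\mathbb E\|M(G)\|^{2q}\big)^{1/2}.
$$

Hence $\|M(G)\|$ has $L^{2q}$ norm at least $\beta/e$. By the Khintchine–Kahane inequality, its mean is at least $c\beta/\sqrt q$. Since $\|M(G)\|=\max_\pm\lambda_{\max}[M(\pm G)]$, both claims follow at $\beta^*=0$. □

The two main theorems share the following framework. A *frame* of dimension $R$ is a family $B_g=U_gBU_g^\top\succeq0$ with $\mathbb EB_g=I$, where $U$ is a continuous orthogonal representation of $\Gamma$ of dimension $R$. A matrix is *invariant* if it commutes with $U$. Compressing a frame by a nonzero invariant projection gives a frame. If $F_g=U_gFU_g^\top\succeq0$ has mean $A\ne0$, then $A$ is invariant and $A^{-1/2}F_gA^{-1/2}$ is a frame on the range of $A$.

Let $u_g$ be the orbit of a vector $u$ in some orthogonal representation of $\Gamma$, and assume that

$$
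w=\langle u_g,u_{g'}\rangle\ge0\quad\text{for all }g,g'.
$$

A frame defines the pencil $M(x)=\mathbb E\langle x,u_g\rangle B_g$, and we speak of the density and variance of the frame accordingly. For symmetric matrices $A,A'$, put

$$
[A,A']=\sum_e\operatorname{tr}(AM_eA'M_e)=\mathbb E\big[w\operatorname{tr}(AB_gA'B_{g'})\big].
$$

We have $\operatorname{tr}(AB_gAB_{g'})=\|B_g^{1/2}AB_{g'}^{1/2}\|_F^2$. Because $w\ge0$, it follows that **$[A,A]^{1/2}$ is a seminorm**. Likewise $[A,A']\ge0$ when $A,A'\succeq0$. The compression by $P$ has density $[P,P]/\operatorname{tr}P$.

Expanding $\mathbb E(u_{g,e}I-M_e)B_g(u_{g,e}I-M_e)\succeq0$ and summing over $e$ gives $V\preceq\|u\|^2I$. Finally, for a frame obtained from $F_g$ as above,

$$
[A,A]=\mathbb E\big[w\operatorname{tr}(F_gF_{g'})\big]. \tag{5.4}
$$

**Lemma 5.1.** Let $A\succeq0$ have rank $R\ge1$. Let $\delta$ be the largest density of a compression by a nonzero projection $P_t=\mathbb 1(A>t)$, $t\ge0$. Then

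$$
[A,A]\le C\delta\log(2R)\,\|A\|_F^2 .
$$

If $\|u\|=1$ and $\delta>0$, the same holds with $\log(2/\delta)$ in place of $\log(2R)$.

*Proof.* Let $x_1\ge\cdots\ge x_R$ be the nonzero eigenvalues, and write $A=\int_0^\infty P_t\,dt$. For $0\le m\le\log_2R$, let $I_m=\{t:2^m\le\operatorname{tr}P_t<2^{m+1}\}$ and $a_m=2^{m/2}|I_m|$. Since $|I_m|\le x_{2^m}$, we have $\sum_ma_m^2\le2\|A\|_F^2$.

For $s\in I_m$ and $t\in I_n$, Cauchy–Schwarz for the seminorm gives $[P_s,P_t]\le2\delta\,2^{(m+n)/2}$. Integrating yields $[A,A]\le2\delta(\sum_ma_m)^2$, which implies the first bound.

If $\|u\|=1$, then $\delta\le1$ and $[P_s,P_t]\le[P_s,I]=\operatorname{tr}(P_sV)\le\operatorname{tr}P_s$. The same holds with $s$ and $t$ exchanged. Therefore

$$
[A,A]\le2\sum_{m,n}a_ma_n\min\{\delta,2^{-|m-n|/2}\}\le2\sum_ma_m^2\sum_{l\in\mathbb Z}\min\{\delta,2^{-|l|/2}\}.
$$

The last sum is at most $C\delta\log(2/\delta)$. □

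The next lemma turns a large moment of the overlap into a small frame of large density.

**Lemma 5.2.** Suppose that either $a=1$, $k$ is odd and $\mathcal Y$ is aligned, or $a=2$ and $k\ge2$ is even. Let $u=y_0^{\otimes a}$ and $r=\min\{N^{(k-a)/2},4z_k^{-k}\}$. There is a frame of dimension at most $r$ with density at least

$$
cz_k^a\big/\min\{\log(2r),\log(2/z_k)\}.
$$

*Proof.* Let $v_g=y_g^{\otimes(k-a)/2}$, $F_g=v_gv_g^\top$ and $A=\mathbb EF_g$, and take the associated frame. Then $\operatorname{tr}A=1$. Hölder's inequality gives $\|A\|_F^2=\mathbb EZ^{k-a}\le z_k^{k-a}$, and (5.4) gives $[A,A]=z_k^k$.

Split $A=A_1+A_2$, where $A_1$ retains the eigenvalues above $z_k^k/4$. Then $\operatorname{rank}A_1\le r$. Since $w\le1$,

$$
[A_2,A_2]\le\mathbb E\operatorname{tr}(A_2B_gA_2B_{g'})=\|A_2\|_F^2\le z_k^k/4.
$$

The triangle inequality now gives $[A_1,A_1]\ge z_k^k/4\ge z_k^a\|A_1\|_F^2/4$. Apply Lemma 5.1 to $A_1$, whose spectral projections are invariant. For the second term in the minimum, use that $\delta\log(2/\delta)\ge cz$ implies $\delta\ge c'z/\log(2/z)$ for $\delta,z\in(0,1]$. □

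**Lemma 5.3.** Applied to a frame of density $\delta_0>0$, Step 3 of §3 returns a frame with density $\delta\ge\delta_0/4$ and variance at most $16\delta I$.

*Proof.* Consider a frame of dimension $R$ and density $\delta_1$. The projection $Q=\mathbb 1(V>4\delta_1)$ is invariant and has rank less than $R/4$, so the procedure terminates. At the last pass, $\delta_1\ge\delta_0$ and $[Q,Q]\le\delta_1\operatorname{tr}Q\le\delta_1R/4$. For $P=I-Q$,

$$
[P,P]^{1/2}\ge[I,I]^{1/2}-[Q,Q]^{1/2}\ge\tfrac12\sqrt{\delta_1R}.
$$

So the final density satisfies $\delta\ge\delta_1/4$. The final variance is $\sum_e(PM_eP)^2\preceq PVP\preceq4\delta_1P$. □

*Proof of Theorem 4.2.* Steps 1 and 2 produce the frame of Lemma 5.2 with $a=1$. By Lemma 5.3, the frame after Step 3 has dimension $R\le r$, variance at most $16\delta I$, and density

$$
\delta\ge cz_k/\min\{\log(2r),\log(2/z_k)\}.
$$

Invariance of Haar measure gives $M(gx)=U_gM(x)U_g^\top$. Hence $\mu=\lambda_{\max}[M(y)]$ is the same for all $y\in\mathcal Y$. Moreover,

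$$
\delta R=[I,I]=\mathbb E\operatorname{tr}[M(y_g)B_g]\le\mu\,\mathbb E\operatorname{tr}B_g=\mu R. \tag{5.5}
$$

The estimator is $\widehat\beta=\lambda_{\max}[M(X)]/\mu$, so Weyl's inequality gives $|\widehat\beta-\beta^*|\le\|M(W)\|/\delta$. By (5.1) and (5.2), its risk is at most $C\sqrt{\log(2r)/\delta}$. This is the first bound in (4.1). The second follows from $\log(2r)\le3k\log(2/z_k)$.

For the last assertion, let $j\le k$ attain the minimum in (1.1), and use level $j$ or $j+1$, whichever is odd. We have $z_{j+1}\ge z_j\ge\rho_k^{-2}$, and the claim follows. □

*Proof of Corollary 4.3.* Lemmas 5.1–5.3 use the group only to track invariance. They therefore hold for any finitely supported prior, with frames indexed by its support. Fix an $\epsilon$-net of $\mathcal Y$ with $\epsilon=N^{-C}$ and at most $\exp(CN\log N)$ points. We cover the net in rounds.

In each round, let $\pi$ be uniform on the uncovered points. Choose an odd $j\le k+1$ with $j/z_j(\pi)\le2\rho^2$, and recall that $z_j(\pi)\ge1/N$. The lemmas give a frame of dimension $R\le N^j$, density $\delta\ge cz_j(\pi)/\log N$ and variance at most $16\delta I$. The eigenvalue cutoff in Lemma 5.2 ensures $\operatorname{tr}B_y\le4N^j$. Also $M(y)\preceq I$.

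Call $y$ covered if $\lambda_{\max}[M(y)]\ge\delta/2$, and let $p$ be the $\pi$-probability of this event. As in (5.5),

$$
\delta R=\mathbb E\operatorname{tr}[M(y)B_y]\le\delta R/2+4N^jp.
$$

So $p\ge N^{-Cj}$, and at most $N^{Cj}$ rounds use any given $j$. From each round, retain the pencil $4M/\delta$. Its top eigenvalue is at least $2$ at the covered points, and its variance has norm at most $C\rho^2\log N/j$.

Take the direct sum of all retained pencils. By (5.1), the part belonging to $j$, evaluated at $G$, has norm above $t\rho\log N$ with probability at most $N^{(C-ct^2)j}$. Summing over $j$, integrating in $t$ and applying (5.2) gives the noise bound. Finally, $\|M(x)\|\le\|V\|^{1/2}\|x\|\le\|x\|/\epsilon$, which extends the eigenvalue bound from the net to $\mathcal Y$. □

*Proof of Proposition 4.4.* Let $h$ be an estimator of this type with finite risk. Letting $\beta^*\to\infty$ shows that $h=1$ on $\mathcal Y$. In case (i), $h$ is therefore the Euclidean norm, while $z_1=0$ and $z_2=N^{-1/2}$.

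In case (ii), we may average $h$ over permutations without increasing its risk. At $y=\mathbf 1_{\mathcal S}/\sqrt s$, it then has a subgradient of the form $t=y+b\mathbf 1_{\mathcal S^c}$. Thus $h(G)\ge\langle t',G\rangle$ for every permutation $t'$ of $t$. If $|b|\ge1/(2\sqrt s)$, then $\mathbb E|h(G)|\ge c\|t\|\ge c\sqrt{s\log N}$. Otherwise,

$$
\mathbb Eh(G)\ge\frac1{2\sqrt s}\,\mathbb E\max_{|\mathcal S|=s}\sum_{e\in\mathcal S}G_e\ge c\sqrt{s\log N}.
$$

Two random supports meet with probability at least $c/\log N$. Hence $z_j\ge c/s$ for $j=\lceil\log\log N\rceil$, which bounds $\rho_k$. □

We turn to Theorem 4.5. Fix an even $k$, and let $r\le N^{k/2-1}$ be as in Lemma 5.2 with $a=2$. Then $\log(2Nr)\le L$. A pencil on symmetric matrices can be written as

$$
H(S)=\sum_{e,f}S_{ef}H_{ef},\qquad H_{ef}=H_{fe}=H_{ef}^\top .
$$

Let $\mathbf H$ be the block matrix with blocks $H_{ef}$. We call $H$ *admissible* if its order is at most $r$, if $\|H(gSg^\top)\|=\|H(S)\|$ for all $g\in\Gamma$ and all $S$, and if $\mathbb E\|H(GG^\top-I)\|\le1$.

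**Lemma 5.4.** If $H$ has order at most $r$, then

$$
\mathbb E\|H(GG^\top-I)\|\le CL\max\Big\{\Big\|\sum_{e,f}H_{ef}^2\Big\|^{1/2},\ \|\mathbf H\|\Big\}.
$$

*Proof.* Let $G'$ be an independent copy of $G$. By Jensen's inequality, the left side is at most $\mathbb E\|H(GG^\top-G'G'^\top)\|$. Rotating to $(G\pm G')/\sqrt2$ shows that this equals $2\mathbb E\|\sum_{e,f}G_eG'_fH_{ef}\|$.

Let $K_f$ be the $f$-th block column of $\mathbf H$. Applying (5.1) conditionally on $G'$ gives the bound $C\sqrt L\,\mathbb E\|\sum_fG'_fK_f\|$. Apply (5.1) again, using $\sum_fK_f^\top K_f=\sum_{e,f}H_{ef}^2$ and $\sum_fK_fK_f^\top=\mathbf H^2$. □

The next lemma is the main step. It must handle every matrix above $y_0y_0^\top$, because (3.2) relaxes the equation $S=xx^\top$. The difficulty is the term $\|\mathbf H\|$ in Lemma 5.4. We show that if the large eigenvalues of the natural block matrix carry much of its mass, they generate a smaller frame of comparable density. At a suitable dimension this cannot happen, and they can be removed.

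**Lemma 5.5.** Let $\eta=z_k\exp(-C_1\sqrt{L\log L})$, where $C_1$ is a large absolute constant. For every $S\succeq y_0y_0^\top$ there is an admissible $H$ with $\|H(S)\|\ge\eta$.

*Proof.* Use the framework with $u_g=S_g=gSg^\top$. Then $w=\operatorname{tr}(S_gS_{g'})\ge Z^2$.

*Choosing the dimension.* Let $D(x)$ be the supremum of the densities of frames of dimension at most $x$, with $D(x)=0$ for $x<1$. It is finite because $V\preceq\|S\|_F^2I$. Density is monotone in $w$, so Lemma 5.2 gives $D(r)\ge cz_k^2/L$.

Put $\Lambda=\exp\sqrt{L\log L}$ and $x_i=r\Lambda^{-i}$. For a large constant $C_0$, let $i\ge0$ be the first index with $D(x_{i+1})\le D(x_i)/(C_0L)$. Then $D(x_i)\ge D(r)(C_0L)^{-i}>0$. So $x_i\ge1$, which gives $i\le\sqrt{L/\log L}$. Fix a frame of dimension $R\le x_i$ and density $\delta\ge D(x_i)/2$. We obtain

$$
\delta\ge z_k^2e^{-C\sqrt{L\log L}},\qquad D(R)\le2\delta,\qquad D(R/\Lambda)\le\frac{2\delta}{C_0L}. \tag{5.6}
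$$

*The large eigenvalues have little mass.* Let $J_g=S_g\otimes B_g\succeq0$ and $\mathbf T=\mathbb EJ_g$, so that $\|\mathbf T\|_F^2=\delta R$. Put $Q=\mathbb 1(\mathbf T>\sqrt{\Lambda\delta})$ and $\mathbf A=Q\mathbf T$. Then

$$
\operatorname{rank}\mathbf A\le R/\Lambda,\qquad \operatorname{tr}\mathbf A\le\sqrt\delta R,\qquad\|\mathbf T-\mathbf A\|\le\sqrt{\Lambda\delta}. \tag{5.7}
$$

We claim that

$$
\|\mathbf A\|_F^2\le\delta R/64. \tag{5.8}
$$

Assume $\mathbf A\ne0$. The matrices $F_g=QJ_gQ$ have mean $\mathbf A$ and define a frame on the range of $Q$. By Cauchy–Schwarz for the Frobenius inner product,

$$
\|\mathbf A\|_F^2=\mathbb E\operatorname{tr}(QJ_gJ_{g'})\le\mathbb E\Big[\big\|J_{g'}^{1/2}QJ_g^{1/2}\big\|_F\,\big\|J_g^{1/2}J_{g'}^{1/2}\big\|_F\Big]=\mathbb E\sqrt{\operatorname{tr}(F_gF_{g'})\,w\operatorname{tr}(B_gB_{g'})}.
$$

Since $\mathbb E\operatorname{tr}(B_gB_{g'})=R$, a second application of Cauchy–Schwarz gives

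$$
\|\mathbf A\|_F^4\le R\,\mathbb E\big[w\operatorname{tr}(F_gF_{g'})\big]\le R\cdot CL\,D(R/\Lambda)\,\|\mathbf A\|_F^2.
$$

The last step is (5.4) and Lemma 5.1 for the new frame. With (5.6), this proves (5.8) once $C_0$ is large.

*Removing them.* Let $\mathbf A^\sharp$ be the block matrix with $(e,f)$ block $\mathbf A_{fe}$, and set

$$
\mathbf H=\mathbf T-\mathbf A-\mathbf A^\sharp .
$$

Its blocks are symmetric and satisfy $H_{ef}=H_{fe}$. All three terms commute with $g\otimes U_g$, so $H(gS'g^\top)=U_gH(S')U_g^\top$ for every symmetric $S'$. By (5.8), $\|\mathbf H\|_F^2\le2\delta R$.

The matrices $V_1=\sum_{e,f}H_{ef}^2$ and $V_2=\sum_e\mathbf A_{ee}$ are invariant and positive semidefinite. Their traces are at most $2\delta R$ and $\sqrt\delta R$. Let $P$ project onto the intersection of the spectral subspaces $\{V_1\le32\delta\}$ and $\{V_2\le16\sqrt\delta\}$. Then $P$ is invariant and $\operatorname{tr}(I-P)\le R/8$. A subscript $P$ will denote blockwise compression by $P$.

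*The signal.* By (5.6), $[I-P,I-P]\le2\delta\cdot R/8$. The triangle inequality gives

$$
\|\mathbf T_P\|_F=[P,P]^{1/2}\ge\tfrac12\sqrt{\delta R}.
$$

Using (5.8),

$$
R\,\|H_P(S)\|\ge\mathbb E\operatorname{tr}[H_P(S_g)B_g]=\langle\mathbf H_P,\mathbf T_P\rangle\ge\|\mathbf T_P\|_F\big(\|\mathbf T_P\|_F-2\|\mathbf A\|_F\big)\ge\frac{\delta R}8 .
$$

*The noise.* The variance of $H_P$ is at most $PV_1P\preceq32\delta P$. Since $\mathbf A\succeq0$, we can write $\mathbf A_{ef}=K_e^\top K_f$. For $v=(v_e)$ with every $v_e$ in the range of $P$,

$$
|v^\top\mathbf A^\sharp v|=\Big|\sum_{e,f}\langle K_fv_e,K_ev_f\rangle\Big|\le\sum_{e,f}\|K_fv_e\|^2=\sum_ev_e^\top V_2v_e\le16\sqrt\delta\,\|v\|^2 .
$$

Together with (5.7), this gives $\|\mathbf H_P\|\le17\sqrt{\Lambda\delta}$. By Lemma 5.4, the pencil $H_P/(CL\sqrt{\Lambda\delta})$ is admissible. Its norm at $S$ is at least $c\sqrt{\delta/\Lambda}/L$, which is at least $\eta$ by (5.6). □

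*Proof of Theorem 4.5.* We first find a positive definite quadratic form that detects $y_0$. Let $\mathcal A$ be the set of symmetric matrices $\Sigma$ for which $\langle\Sigma,\cdot\rangle=\pm v^\top H(\cdot)v$, with $H$ admissible and $v$ a unit vector. We claim that the convex hull of $\mathcal A$ meets the open convex set

$$
\mathcal U=\{\Sigma\succ0:\ y_0^\top\Sigma y_0>\eta/2\}.
$$

Otherwise there are a symmetric $S\ne0$ and a number $\kappa$ such that $\langle S,\cdot\rangle\le\kappa$ on $\mathcal A$ and $\langle S,\cdot\rangle\ge\kappa$ on $\mathcal U$. The set $\mathcal U$ is closed under adding positive semidefinite matrices, so $S\succeq0$. The scalar pencil $\operatorname{tr}(\cdot)/\sqrt{2N}$ is admissible, so $\kappa>0$.

If $\langle x,y_0\rangle\ne0$, then $\eta xx^\top/(2\langle x,y_0\rangle^2)$ lies in the closure of $\mathcal U$. Hence $\eta S/(2\kappa)\succeq y_0y_0^\top$. Lemma 5.5 then provides $\Sigma\in\mathcal A$ with $\langle S,\Sigma\rangle\ge2\kappa$, a contradiction.

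By Carathéodory's theorem, some $\Sigma\in\mathcal U$ is a convex combination of at most $N^2$ members of $\mathcal A$. Use their pencils $H_i$ and weights $\lambda_i$ in (3.2). The size of the program is at most $2N^2r+2N+3\le3N^{k/2+1}$. The seminorm $\nu(S)=\sum_i\lambda_i\|H_i(S)\|$ is invariant under $\Gamma$ and satisfies

$$
\mathbb E\,\nu(GG^\top-I)\le1,\qquad|\langle\Sigma,S\rangle|\le\nu(S).
$$

Thus $\mathcal C$ is convex, symmetric and invariant, and it is compact because $\Sigma\succ0$. By Markov's inequality and the positivity of $\Sigma$,

$$
\mathbb P(G\in\mathcal C)\ge3/4,\qquad x^\top\Sigma x\le\operatorname{tr}\Sigma+4\quad\text{for all }x\in\mathcal C. \tag{5.9}
$$

By hypercontractivity, the $L^2$ norm of a Gaussian polynomial of degree two is at most $9$ times its $L^1$ norm. Since $\mathbb E|G^\top\Sigma G-\operatorname{tr}\Sigma|\le1$, we get $\|\Sigma\|_F\le7$.

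We next bound the slope of $\psi$. The law of $\Delta(\beta y+G)$ does not depend on $y\in\mathcal Y$. As $\Delta$ is $1$-Lipschitz, the Gaussian Poincaré inequality bounds its variance by one. With (5.9), this gives $\psi(0)\le2$.

Let $\beta_0=\sqrt{800/\eta}$, $X=\beta_0y_0+G$ and $b=\beta_0^2\,y_0^\top\Sigma y_0>400$. Apply (5.9) to the point of $\mathcal C$ nearest to $X$. Convexity of $x^\top\Sigma x$ gives

$$
X^\top\Sigma X-\operatorname{tr}\Sigma-4\le2\Delta(X)\|\Sigma X\|.
$$

We have $\mathbb E\|\Sigma X\|^2\le7b+49$. Taking expectations,

$$
b-4\le2\sqrt{\psi(\beta_0)^2+1}\,\sqrt{7b+49},
$$

and therefore $\psi(\beta_0)\ge3$. The function $\psi$ is even and convex. So it is nondecreasing on $[0,\infty)$ and has slope at least $1/\beta_0$ on $[\beta_0,\infty)$.

Now let $X=\beta^*y+G$. The slope bound implies

$$
\big|\widehat\beta-\max\{\beta^*,\beta_0\}\big|\le\beta_0\,|\Delta(X)-\psi(\beta^*)|.
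$$

Hence $\mathbb E|\widehat\beta-\beta^*|\le2\beta_0$. Since $k$ is even, $z_j\le z_k$ for all $j\le k$, and so $z_k^{-1/2}\le\rho_k$. The definitions of $\beta_0$ and $\eta$ give the stated bound. □

### 5.2 Proof for Stochastic Block Model

*Proof of Proposition 4.6.* Compare $\beta^*=\widetilde\beta$ with

$$
\beta^*=\widetilde\beta+\tfrac14\sqrt{\widetilde\beta(1-\widetilde\beta)\tau_k}\le2\widetilde\beta,
$$

where the planted copy is uniform. Expand the likelihood ratio in products of standardized edge indicators. Its components of degrees $1,\dots,k$ have total squared norm

$$
\sum_{j=1}^k\Big(\frac{\tau_k}{16}\Big)^j\,\mathbb E\binom{|\mathcal S\cap\mathcal S'|}j\le\sum_{j=1}^k\frac{(\tau_ko_j/16)^j}{j!}\le\frac14,
$$

as in (5.3). The argument for Proposition 4.1(i) and (ii) now applies. □

*Proof of Theorem 4.7.* Let $j\le k$ attain $\tau_k$. For an ordered tuple $T$ of $j-1$ node pairs, with repetitions allowed, let $p_T=\mathbb P(T\subseteq\mathcal S)$. When $p_T>0$, let $t_T=\mathbb E(\mathbf 1_{\mathcal S}\mid T\subseteq\mathcal S)$. Then

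$$
\sum_Tp_T^2=\mathbb E|\mathcal S\cap\mathcal S'|^{j-1}\le o_j^{j-1},\qquad\sum_Tp_T^2\|t_T\|^2=\mathbb E|\mathcal S\cap\mathcal S'|^j=o_j^j .
$$

So some $T$ satisfies $\|t_T\|^2\ge o_j$. Let $\mathcal T_0$ be the orbit of $t_T$ under relabeling. It has at most $N^{j-1}$ members. The number $\mu=\max_{t\in\mathcal T_0}\langle t,\mathbf 1_{\mathcal S}\rangle$ is the same for every copy $\mathcal S$. Averaging over the copies that contain $T$ shows that $\mu\ge\|t_T\|^2\ge o_j$.

Set $\mathcal T=\mathcal T_0/\mu$. Since $\mathbb EX-\widetilde\beta\mathbf 1=(\beta^*-\widetilde\beta)\mathbf 1_{\mathcal S^*}$,

$$
|\widehat\beta-\beta^*|\le\mu^{-1}\max_{t\in\mathcal T_0}|\langle t,X-\mathbb EX\rangle|.
$$

Each inner product is a sum of independent centered terms bounded by one, with total variance at most $\beta^*\mu$. By Bernstein's inequality and a union bound, the expected maximum is at most $C(\sqrt{\beta^*\mu\,j\log N}+j\log N)$. Dividing by $\mu$ and using $j/\mu\le\tau_k$ completes the argument. □

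## 6 Conclusions

For estimating the strength of a structure generated by a symmetry, convex programs that are linear in the data attain the rates permitted by the low-degree method. A linear program suffices for planted graphs, one eigenvalue suffices for aligned patterns, and a lifted semidefinite program suffices in general. In the ranges covered by our theorems, a polynomial lower bound against all such programs is therefore also a lower bound against low-degree polynomials.

Three questions remain open. The necessary loss for aligned patterns lies between roughly $\sqrt{\log\rho_k}$ and $\log\rho_k$. We do not know whether the loss in Theorem 4.5 can be made polylogarithmic, or whether its program can be found efficiently. Finally, the size-dependent lower bounds proved here concern polynomials and eigenvalue estimators, and do not address lifted programs.
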